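\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{exam}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\capa}{\mathsf{cap}}

\title{On the Many-User Sum Capacity of Queue-Length Sensitive Systems with Timing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ transmitter--receiver pairs whose packets share one first-come first-served queue and suffer noise that depends on the queue-length. The transmitters are independent and have no feedback. Each encodes its message in both the symbols and the dispatch times of a fixed number of packets, and each receiver observes only its own packets. Service times are i.i.d.\ with unit mean, finite second moment $m_2$, and finite differential entropy. As the queue grows, the symbol channel is assumed to converge to a channel of capacity $c_\infty$. We prove that, as $K\to\infty$, the sum capacity is $\log K-\log\log K-1-\log(m_2/2)+c_\infty+o(1)$ nats per unit time.

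Poisson codebooks at load $1-1/\log K$ attain this value. The main contribution is the converse, which covers all codes of this kind, including synchronized and time-varying ones. For an exponential server without symbols, it closes a gap of $\log\log K+1$ between the known bounds. It also shows that the exponential server, which is the worst for one user, is not the worst for many users, and that preemptive last-come first-served service removes the $\log\log K$ loss.
\end{abstract}

\section{Introduction}
A shared server delays the packets that pass through it and, under heavy load, may also damage them. One queue drives both effects, and every user contributes to that queue. Here we ask how much information many independent users can send through such a server when they choose both what to send and when to send it.

Consider a base station that forwards short reports from many devices to their separate destinations. A full buffer degrades the contents of the reports. The instant at which a report is sent also carries information, but it is blurred by a delay that the other devices cause. The same question arises when one wants to know how much information can leak through the packet times of a shared router.

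Chatterjee, Seo, and Varshney found the capacity of a single-user queue with queue-length dependent noise \cite{ChatterjeeSV2017}. Seo, Chatterjee, and Varshney then studied $K$ users with separate receivers. They showed that for sparse renewal dispatch processes the sum capacity tends to that of an $\M/\GI/1$ queue \cite{SeoCV2019}. In both works the dispatch times are independent of the messages and known to the decoders, so the sum capacity is bounded in $K$.

We keep the physical system of \cite{SeoCV2019} and make the dispatch times part of the codeword. Each receiver sees only the departure times and noisy symbols of its own packets, and there is no feedback. Suppose that service is first-come first-served (FCFS), and that the service time has mean one, finite second moment $m_2$, and finite differential entropy. Suppose also that the symbol channel converges, at long queue-lengths, to one of capacity $c_\infty$. We show that the sum capacity is
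\begin{align}
C_K=\log K-\log\log K-1-\log\frac{m_2}{2}+c_\infty+o(1). \label{eq:main}
\end{align}

The formula has a simple reading. A user sends about one packet in every $K$ time units, so the time of a packet conveys $\log(eK)$ nats less the entropy of its delay. Under Poisson traffic with a small idle fraction $\epsilon$, the delay is nearly exponential with mean $m_2/(2\epsilon)$. Balancing the lost throughput against the entropy of this delay gives $\epsilon=1/\log K$ and \eqref{eq:main}.

The difficulty is to show that nothing does better. Users with a common clock can schedule their packets or vary the load over time. Moreover, the interference consists of codewords, which a receiver might partly decode. Our converse has two parts. First, the traffic of any nearly optimal code is locally close to a time-varying Poisson process, even given the suitably rounded past of every user. Thus a form of the sparsity assumed in \cite{SeoCV2019} is forced by optimality. Second, in heavy traffic, no time-varying Poisson input has a smaller average delay entropy than the stationary input with the same idle fraction. This follows from a balance law for the cumulative residual entropy \cite{RaoCVW2004} of the workload: arrivals produce it, and it can be removed only at the cost of idle time.

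Timing channels through queues were introduced by Anantharam and Verd\'u \cite{AnantharamV1996}. They found the single-user capacity of the exponential server and showed that it is the smallest for a given mean service time. Later work treats discrete time \cite{BedekarA1998}, simple networks \cite{SundaresanV2006}, feedback \cite{AptelT,SahasranandT}, and packet budgets \cite{FengGZ}. The closest earlier work is by Liu and Srikant \cite{LiuS2004}. For $K$ flows through an exponential server, they placed the total timing capacity between $\log K-\log\log K-1$ and $\log K$.\footnote{These bounds are quoted from memory of \cite{LiuS2004}. No proof below relies on them, and both also follow from Thm.~\ref{thm:ach} and \eqref{eq:basic}.} The direct part of \eqref{eq:main} for that server is therefore theirs. We show that their lower bound is tight up to $o(1)$, and we obtain the answer for general service, where no closed form is known for a single user.

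Other work joins queueing with multiple access through processor sharing \cite{TelatarG1995}, studies Gaussian channels with many users \cite{ChenCG2017}, or lets quantum noise depend on the waiting time \cite{MandayamJC}. In those models, packet times do not carry the message.

Sec.~\ref{sec:model} gives a continuity property of entropy and the model. Sec.~\ref{sec:poisson} treats Poisson input, first for coding and then for the least possible delay entropy. Sec.~\ref{sec:multi} treats arbitrary codes and proves the main result, Thm.~\ref{thm:main}. Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{Entropy of Departure Times}
Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $\KL$ for relative entropy, and $\capa(W)$ for the capacity of a discrete memoryless channel $W$. Throughout, the service time $S>0$ has a density and satisfies
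\begin{align}
\E[S]=1,\qquad m_2:=\E[S^2]<\infty,\qquad h(S)>-\infty. \label{eq:service}
\end{align}
The first condition only fixes the unit of time.

\begin{defi}
An integrable random vector $D\in\mathbb{R}^j$ is a \emph{departure vector} if $D_i=g_i(D_{i-1},\Xi)+S_i$ for $1\le i\le j$, with $D_0=0$. Here the $S_i$ are i.i.d.\ copies of $S$, the random element $\Xi$ is independent of them, and each $g_i$ is $1$-Lipschitz in its first argument.
\end{defi}

A departure vector satisfies $h(D)\ge h(D|\Xi)=jh(S)$. Let $\eta(r)$ be the supremum of $h(S')-h(S)$ over all $S'$ that can be coupled with $S$ so that $\E|S'-S|\le r$. The next lemma adapts the Wasserstein continuity of entropy due to Polyanskiy and Wu \cite{PolyanskiyW2016}.

\begin{lem}\label{lem:cont}
We have $\eta(r)\to0$ as $r\downarrow0$. If $D\in\mathbb{R}^j$ is a departure vector, then for every random vector $Z\in\mathbb{R}^j$ and every $r>0$,
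\begin{align*}
h(Z)\le h(D)+j\eta(2r)+\frac1r\E\|Z-D\|_1.
\end{align*}
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:cont}.
\end{IEEEproof}

\subsection{System Model}\label{sec:system}
There are $K$ transmitters, $K$ receivers, and one FCFS server with an unlimited, initially empty buffer. Service times are i.i.d.\ copies of $S$, independent of everything the transmitters do. Simultaneous arrivals join in order of user index and then packet index.

Each packet carries a symbol from a finite set $\mathcal{X}$. If it finds $Q$ packets in the system, its symbol passes through a channel $W_Q$ with finite output alphabet $\mathcal{Y}$. Given all input symbols, dispatch times, and service times, these channels act independently. We assume that
\begin{align}
W_q\to W_\infty\ \text{ as } q\to\infty,\qquad c_\infty:=\capa(W_\infty). \label{eq:noise}
\end{align}
This covers noise that switches between two channels at a threshold, as in \cite{ChatterjeeSV2017,SeoCV2019}. It also covers the pure timing channel, where $|\mathcal{X}|=|\mathcal{Y}|=1$. Neither $\{W_q\}$ nor the law of $S$ depends on $K$.

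We use the $K$-user form of the codes in \cite{AnantharamV1996}. All terminals share a clock and know all codebooks.

\begin{defi}\label{def:code}
User $k$ has a message $M_k$, uniform on a finite set $\mathcal{M}_k$ and independent of the other messages. Its encoder maps $M_k$ to a fixed number $n_k$ of dispatch times $0\le A_{k,1}\le\cdots\le A_{k,n_k}$ and symbols $X_{k,1},\ldots,X_{k,n_k}$. Receiver $k$ estimates $M_k$ from the departure times $D_k$ and noisy symbols $Y_k$ of these packets. The \emph{duration} $T$ is the expected time of the last departure from the system, and the \emph{sum rate} is $T^{-1}\sum_k\log|\mathcal{M}_k|$. The \emph{sum capacity} $C_K$ is the supremum of the limiting sum rates of sequences of codes with $T\to\infty$ and all average error probabilities tending to zero.
\end{defi}

Thus $T\to\infty$ first, and $K\to\infty$ afterwards. Let $Q_{k,i}$ be the queue-length found by the $i$th packet of user $k$.

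Note that $D_k$ is a departure vector, also when conditioned on dispatch times. To see this, let $\Xi$ consist of all dispatch times and the other users' service times. The time at which the $i$th packet of user $k$ starts service is obtained from $D_{k,i-1}$ by composing maps $x\mapsto\max(x,a)+s$, with $a$ and $s$ determined by $\Xi$.

\section{Queues with Poisson Input}\label{sec:poisson}
\subsection{Coding Theorem for $\M/\GI/1$ Queues}
Consider the stationary FCFS $\M/\GI/1$ queue with arrival rate $\lambda\in(0,1)$. Let $\pi_\lambda$ be its queue-length distribution, and put $\overline W_\lambda:=\sum_q\pi_\lambda(q)W_q$. By the Pollaczek--Khinchine formula \cite{Kleinrock1975}, the mean queue-length is
\begin{align*}
\overline Q_\lambda=\lambda+\frac{\lambda^2m_2}{2(1-\lambda)}.
\end{align*}
For later comparison, we also allow preemptive-resume last-come first-served (LCFS) service.

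\begin{thm}\label{thm:ach}
Let service be FCFS or preemptive-resume LCFS, and let $Z_\lambda$ be the stationary $\M/\GI/1$ sojourn time under that discipline. Let $g$ be a positive nonincreasing probability density on $[0,\infty)$ with $H_g:=-\E[\log g(Z_\lambda)]<\infty$. Then, for every $K$, the sum capacity is at least
\begin{align}
\lambda\left[\log(eK/\lambda)-H_g\right]. \label{eq:ach1}
\end{align}
Under FCFS,
\begin{align}
C_K\ge\lambda\left[\log(K/\overline Q_\lambda)+\capa(\overline W_\lambda)\right]\quad\textrm{[nats/time]}. \label{eq:ach2}
\end{align}
Both bounds are achieved with equal rates for all users.
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:ach}.
\end{IEEEproof}

\begin{exam}
Take the example of \cite{SeoCV2019}: an exponential server and a binary symmetric channel whose crossover probability is $0.1$ at $q=0$ and $0.4$ otherwise. With Poisson dispatch that carries no information, the best rate is about $0.097$ nats per unit time. The timing term of \eqref{eq:ach2} is $\lambda\log(K(1-\lambda)/\lambda)$, and its maximum is the root $x$ of $xe^x=K/e$. For $K=100$ this is about $2.64$ nats per unit time.
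\end{exam}

\subsection{Optimization of Delay Entropy}
We now ask whether a load that varies in time can make delays more predictable.

\begin{defi}
A \emph{Poisson schedule} on a time interval of length $\tau$ consists of a deterministic initial workload and a finite ordered list of events at deterministic nondecreasing times in that interval. Each event adds either a deterministic amount of work or a batch of packets. Batch $x$ has a Poisson number of packets with mean $\beta_x$. All batch sizes and service times are independent.
\end{defi}

Let $\nu:=\sum_x\beta_x$. We generate the batches from a unit-rate Poisson process on $[0,\nu]$, marked with service times, by giving them consecutive subintervals of lengths $\beta_x$. For $u$ in the subinterval of $x$, let $t(u)$ be the time of event $x$. Let $V_u$ be the workload at that time, counting the earlier events and the points of batch $x$ before $u$. A packet inserted at $u$ would have delay $V_u+S$, with $S$ independent of $V_u$. Define
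\begin{align*}
\Lambda:=\E[\text{idle time in the interval}]+\sqrt{m_2\nu}.
\end{align*}

For a random variable $V\ge0$ with tail $\overline F(x)=\Prob[V>x]$ and for $s>0$, put
\begin{align*}
G_s(V):=\frac1{s^2}\int_{\mathbb{R}}\frac{(\overline F(x)-\overline F(x+s))^2}{\overline F(x)}\,dx\ \in(0,1/s],
\end{align*}
where $0/0=0$. If $V$ is exponential with a large mean, $G_s(V)$ is close to the reciprocal of that mean. The first lemma bounds $G_s$ by idle time, and the second bounds entropy by $G_s$.

\begin{lem}\label{lem:balance}
For every Poisson schedule,
\begin{align*}
\int_0^\nu\E\left[S^2G_S(V_u)\right]du\le2\Lambda,
\end{align*}
where the expectation is over $S$.
\end{lem}
\begin{IEEEproof}
Let $\varphi(p)=-p\log p$. We follow the cumulative residual entropy $\Psi(V):=\int_{\mathbb{R}}\varphi(\overline F(x))\,dx$ of the workload through the schedule. Initially it is zero.

We first recall why $\Psi(V)$ is at most the standard deviation of $V$. Realize $V$ from a uniform variable $U$ so that $\{V>x\}=\{U<\overline F(x)\}$. Since $\E[(-\log U-1)\mathbf{1}_{\{U<p\}}]=\varphi(p)$, we have $\Psi(V)=\E[V(-\log U-1)]$. The second factor has mean zero and variance one, so the Cauchy--Schwarz inequality gives the bound.

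The Poincar\'e inequality \cite[Thm.~18.7]{LastP2017} states that a square-integrable function of a Poisson process has variance at most the integral, against the intensity measure, of the mean squared change caused by adding a point. Adding a packet with service time $s$ changes any later workload by at most $s$. Hence $\Psi\le\sqrt{m_2\nu}$ at every stage.

Adding deterministic work leaves $\Psi$ unchanged. The passage of $t$ time units replaces $V$ by $(V-t)^+$ and lowers $\Psi$ by
\begin{align*}
\int_0^t\varphi(\overline F(x))\,dx\le\int_0^t(1-\overline F(x))\,dx=\E[(t-V)^+].
\end{align*}
The right side is the expected idle time in that period.

In the interior of a batch, the tail $\overline F_u$ of $V_u$ is positive everywhere, and $\partial_u\overline F_u(x)=\E[\overline F_u(x-S)]-\overline F_u(x)$. With $a=\overline F_u(x-S)\ge b=\overline F_u(x)$, this gives
\begin{align*}
\partial_u\varphi(\overline F_u(x))=\E[\varphi(a)-\varphi(b)]+\E\left[a\log\frac ab-a+b\right].
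\end{align*}
The first term is absolutely integrable in $(u,x)$, and its integral over $x$ is zero. In the second term, $a\log(a/b)-a+b\ge(a-b)^2/(2a)$, because $-\log(1-y)-y\ge y^2/2$ on $[0,1)$. So a batch raises $\Psi$ by at least the integral of $\frac12\E[S^2G_S(V_u)]$ over its subinterval. Adding up all the changes in $\Psi$ proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:hazard}
Let $V\ge0$ have finite variance, and let $U$ be uniform on $(0,1)$ and independent of $V$. For $s>0$ and $\theta\ge0$,
\begin{align*}
h(V-sU)\ge1-\log G_s(V)-sG_s(V),\qquad \Prob[V\le\theta]\le\sqrt{(\theta+s)G_s(V)}.
\end{align*}
\end{lem}
\begin{IEEEproof}
Put $a=\overline F(x)$ and $b=\overline F(x+s)$. Then $V-sU$ has density $p=(a-b)/s$, and $G_s(V)=\int p^2/a$. By Jensen's inequality,
\begin{align*}
\log G_s(V)\ge\int p\log\frac pa=-h(V-sU)-\int p\log a.
\end{align*}
The integrals of $a\log a$ and $b\log b$ are finite and equal. Therefore
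\begin{align*}
-s\int p\log a=\int b\log\frac ab\ge\int b\left(1-\frac ba\right)=\int(a-b)-\int\frac{(a-b)^2}{a}=s-s^2G_s(V).
\end{align*}
This proves the first claim. For the second, $\Prob[V\le\theta]\le\int_{-s}^\theta p\le((\theta+s)\int p^2)^{1/2}$, and $a\le1$.
\end{IEEEproof}

\begin{thm}\label{thm:entropy}
Assume \eqref{eq:service}. For every $\zeta>0$ there are $\alpha_0>0$ and $B<\infty$, depending only on $\zeta$ and the law of $S$, such that every Poisson schedule satisfies
\begin{align}
\int_0^\nu h(V_u+S)\,du&\ge\nu\left(2+\log\frac{m_2}{2\alpha}\right)-\frac\Lambda\alpha-\zeta(\nu+\tau)-B, &&0<\alpha\le\alpha_0, \label{eq:ent}\\
\int_0^\nu\Prob[V_u\le\theta]\,du&\le\zeta\nu+B(1+\theta)\Lambda, &&\theta\ge0. \label{eq:small}
\end{align}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:entropy}.
\end{IEEEproof}

For a long schedule with a small idle fraction $\epsilon$, take $\alpha=\epsilon$. Then \eqref{eq:ent} says that the average delay entropy is at least $\log(em_2/(2\epsilon))-o(1)$ as $\epsilon\to0$. The stationary $\M/\GI/1$ queue meets this bound, since its mean delay is $(1+o(1))m_2/(2\epsilon)$ and the exponential law maximizes entropy for a given mean.

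\section{Multiuser Input: Arbitrary Codes}\label{sec:multi}
Write $\ell:=\log K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. They may depend on the law of $S$ and on $\{W_q\}$, but not on the code.

\subsection{Coding Bound for $K$-user Channels}
For a given code, let $n:=\sum_kn_k$ and write $T=(1+\epsilon)n$. Then $\epsilon n\ge0$ is the expected idle time before the last departure.

The increments of $D_k$ are nonnegative and have total mean at most $T$, so $h(D_k)\le n_k\log(eT/n_k)$. By concavity, $\sum_kh(D_k)\le n\log(eKT/n)$. Also, $D_k$ depends on $M_k$ only through $A_k$. Hence
\begin{align}
\sum_kI(M_k;D_k,Y_k)\le n\left[\ell+1+\log(1+\epsilon)\right]-\sum_kh(D_k|A_k)+\sum_kI(M_k;Y_k|D_k). \label{eq:basic}
\end{align}

\begin{defi}
A code is \emph{efficient} if $n\ge K$, $\epsilon\le3(\log\ell)/\ell$, and $\sum_kI(A_k;D_k)\ge n(\ell-3\log\ell)$.
\end{defi}

\begin{lem}\label{lem:efficient}
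For all large $K$ and every $R$ with $\ell-2\log\ell\le R<C_K$, some efficient code satisfies $RT\le\sum_kI(M_k;D_k,Y_k)$.
\end{lem}
\begin{IEEEproof}
By Fano's inequality, some code with $T\ge2K$ satisfies this inequality. Insert $h(D_k|A_k)\ge n_kh(S)$ and $I(M_k;Y_k|D_k)\le n_k\log|\mathcal{Y}|$ into \eqref{eq:basic}. This gives $(1+\epsilon)(\ell-2\log\ell)\le\ell+\epsilon+O(1)$. For large $K$, it follows that $\epsilon\le3(\log\ell)/\ell$ and $n\ge T/2\ge K$. Finally, $\sum_kI(A_k;D_k)\ge RT-n\log|\mathcal{Y}|\ge n(\ell-3\log\ell)$.
\end{IEEEproof}

\subsection{Poisson Approximation}
We will bound $h(D_k|A_k)$ from below by revealing the past of all users. Exact dispatch times would reveal too much, since the digits of a single time could encode a whole message. So we first round them.

Let $\delta:=1/\ell$. List, in lexicographic order, the finitely many pairs (time, user) at which a packet can be dispatched. The \emph{mass} of a pair is the expected number of packets dispatched there. Within each interval $[j\delta,(j+1)\delta)$, $j\ge0$, group the pairs into consecutive \emph{cells}: add the next pair to the current cell if the mass stays at most $\delta$, and otherwise start a new cell. An interval without pairs gets one empty cell. Every cell of this interval is assigned the time $j\delta$.

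Each cell is a single pair or has mass at most $\delta$. Two successive cells of an interval have combined mass above $\delta$, so an interval of mass $\mu$ has at most $1+2\mu/\delta$ cells.

Let $\hat A_k$ list the cells of the packets of user $k$. In the \emph{rounded system}, packets arrive at the times of their cells and are served in order of cell, user index, and packet index. We couple the two systems by giving the $j$th packet served in each the same service time. Let $\hat D_k$ be the departure times of user $k$ in the rounded system.

\begin{lem}\label{lem:round}
The last departure of the rounded system is no later than that of the original system, and $\E[|D_{k,i}-\hat D_{k,i}|\mid A_k]\le2\delta$ for every packet. With $\xi:=\eta(2\sqrt\delta)+2\sqrt\delta=o(1)$,
\begin{align*}
h(D_k|A_k)\ge h(\hat D_k|\hat A_k)-\xi n_k,\qquad H(\hat A_k)\ge I(A_k;D_k)-2\xi n_k.
\end{align*}
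\end{lem}
\begin{IEEEproof}
See App.~\ref{app:round}.
\end{IEEEproof}

Next, group the cells into consecutive \emph{windows} of $L:=\lceil\ell^4\rceil$ cells. Window $w$ lasts from the time of its first cell to the time of the first cell of window $w+1$, so its length $\tau_w$ is at most $\delta L$. Let $N$ be the index of the last window that contains a packet. A packet dispatched at time $a$ lies in a cell of index at most $1+(a+2n)/\delta$. Hence, for an efficient code,
\begin{align}
\E[N]=O(n/\ell^3),\qquad \E\sum_{w\le N}\tau_w\le T+\delta L=O(n). \label{eq:windows}
\end{align}

\begin{defi}
Let $p_{k,w}$ be the conditional probability that user $k$ has a packet in window $w$, given the cells of its packets in earlier windows. Window $w$ is a \emph{surprise} for user $k$ if that user has a packet there and $p_{k,w}\le\kappa:=K^{-1/2}$. A packet is \emph{fresh} if it is the only packet of its user in such a window. Let $f$ be the expected number of fresh packets.
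\end{defi}

Whether a packet of user $k$ is fresh is determined by $\hat A_k$. The next lemma takes the place of the sparsity assumption in \cite{SeoCV2019}.

\begin{lem}\label{lem:fresh}
Every efficient code has $n-f=O(n(\log\ell)/\ell)$.
\end{lem}
\begin{IEEEproof}
Let $J_k$ be the set of surprises for user $k$, and put $s_k:=\E|J_k|$ and $s:=\sum_ks_k$. Describe $J_k$ by its successive gaps, with a binary flag before each gap and at the end. The geometric law of mean $K$ assigns a gap $d$ an ideal code length of at most $\ell+2d/K$. The gaps sum to at most $N$, so
\begin{align*}
H(J_k)\le s_k(\ell+\log2)+\log2+2\E[N]/K.
\end{align*}

Given $J_k$, describe $\hat A_k$ window by window. If $p_{k,w}\le\kappa$, then $J_k$ already tells whether the user has a packet in $w$. Otherwise, this costs on average at most the binary entropy of $p_{k,w}$, which is at most
\begin{align*}
p_{k,w}\log(e/p_{k,w})\le p_{k,w}(1+\ell/2).
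\end{align*}
The expected sum of $p_{k,w}$ over these windows equals the expected number of occupied windows that are not surprises. It is therefore at most $n_k-s_k$. In an occupied window, each packet costs a further $\log(2L)$, for its cell and a flag saying whether it is the last. Summing over users and using $K\le n$ and \eqref{eq:windows},
\begin{align*}
\sum_kH(\hat A_k)\le n\ell-(n-s)\frac\ell2+O(n\log\ell).
\end{align*}
By efficiency and Lem.~\ref{lem:round}, the left side is at least $n\ell-O(n\log\ell)$. Thus $n-s=O(n(\log\ell)/\ell)$. A surprise without a fresh packet holds at least two packets of its user, so $n\ge f+2(s-f)$. Equivalently, $n-f\le2(n-s)$.
\end{IEEEproof}

Given the past and the packets that are not fresh, the traffic in a window is close to a Poisson schedule. Applying Thm.~\ref{thm:entropy} in every window gives the following.

\begin{lem}\label{lem:noise}
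Every efficient code satisfies
\begin{align}
\frac1n\sum_kh(D_k|A_k)\ge2+\log\frac{m_2\ell}2-\epsilon\ell-o(1) \label{eq:noiseent}
\end{align}
and, for each fixed $q$,
\begin{align}
\frac1n\sum_{k,i}\Prob[Q_{k,i}\le q]=o(1). \label{eq:longq}
\end{align}
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:noise}.
\end{IEEEproof}

\subsection{Capacity Approximation}
We can now prove the main result.

\begin{thm}\label{thm:main}
Consider the FCFS system of Sec.~\ref{sec:system} with the codes of Def.~\ref{def:code}, and assume \eqref{eq:service} and \eqref{eq:noise}. As $K\to\infty$,
\begin{align*}
C_K=\log K-\log\log K-1-\log\frac{m_2}2+c_\infty+o(1)\quad\textrm{[nats/time]}.
\end{align*}
Up to $o(1)$, this is achieved with equal rates by independent Poisson codebooks of total intensity $1-1/\log K$. Without \eqref{eq:noise}, it remains true that $C_K=\log K-\log\log K+O(1)$.
\end{thm}
\begin{IEEEproof}
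For the direct part, take $\lambda=1-1/\ell$ in \eqref{eq:ach2}. Then $\overline Q_\lambda=(1+o(1))m_2\ell/2$, and so
\begin{align*}
\lambda\log(K/\overline Q_\lambda)=\ell-1-\log(m_2\ell/2)+o(1).
\end{align*}
The chain embedded at departures has stationary law $\pi_\lambda$. It steps down by one with probability $\E[e^{-\lambda S}]\ge e^{-1}$, so $\pi_\lambda(q)\le e^q\pi_\lambda(0)=e^q/\ell$. Thus $\overline W_\lambda\to W_\infty$ and $\capa(\overline W_\lambda)\to c_\infty$.

In particular, $C_K>\ell-2\log\ell$ for large $K$. For the converse, take any $R\in[\ell-2\log\ell,C_K)$ and the efficient code given by Lem.~\ref{lem:efficient}.

We first bound the information in the symbols. The capacity-achieving output law $P^*$ of $W_\infty$ satisfies $\KL(W_\infty(\cdot|x)\|P^*)\le c_\infty$ for all $x$. Fix $\zeta\in(0,1)$, and let $P$ be the mixture of $P^*$ and the uniform law with weights $1-\zeta$ and $\zeta$. Then
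\begin{align*}
I(M_k;Y_k|D_k)\le I(M_k,D_k,Q_k;Y_k)\le\sum_i\E\left[\KL\big(W_{Q_{k,i}}(\cdot|X_{k,i})\|P\big)\right].
\end{align*}
Each divergence is at most $\log(|\mathcal{Y}|/\zeta)$. By \eqref{eq:noise}, it is at most $c_\infty-\log(1-\zeta)+\zeta$ once $Q_{k,i}$ exceeds a constant depending on $\zeta$. Since $\zeta$ is arbitrary, \eqref{eq:longq} gives $\sum_kI(M_k;Y_k|D_k)\le n(c_\infty+o(1))$.

Substituting this and \eqref{eq:noiseent} into \eqref{eq:basic},
\begin{align*}
RT\le n\left[(1+\epsilon)\ell-1-\log\frac{m_2\ell}2+c_\infty+o(1)\right].
\end{align*}
Divide by $T=(1+\epsilon)n$, use $\epsilon\log\ell=o(1)$, and let $R\uparrow C_K$. This proves the converse. Without \eqref{eq:noise}, replace the symbol term by $0$ in the direct part and by $\log|\mathcal{Y}|$ in the converse.
\end{IEEEproof}

Only the noise at long queue-lengths appears in the formula. An idle unit of time forgoes about $\log K$ nats of timing information, so it does not pay to keep the queue short for the sake of the symbols. The theorem also ranks service distributions.

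\begin{cor}\label{cor:service}
Let two FCFS servers satisfy \eqref{eq:service}, with second moments $m_2$ and $m_2'$, and let them share noise satisfying \eqref{eq:noise}. Then their sum capacities satisfy $C_K-C_K'\to\log(m_2'/m_2)$.
\end{cor}

Thus every such server with $m_2>2$ is worse than the exponential server for large $K$, in contrast to the single-user timing channel \cite{AnantharamV1996}. The limiting gain over the exponential server is below $\log2$, and it approaches $\log2$ as the variance of $S$ tends to zero. The choice of discipline, raised in \cite{SeoCV2019}, can gain much more.

\begin{cor}\label{cor:lcfs}
Assume \eqref{eq:service}. Under preemptive-resume LCFS, the sum capacity is at least $\log K-O(1)$. It therefore exceeds the FCFS sum capacity by at least $\log\log K-O(1)$.
\end{cor}
\begin{IEEEproof}
Under this discipline $Z_\lambda$ is a busy period. For $0<s\le1$, put $y=1-\E[e^{-sZ_\lambda}]$ and $\psi=s+\lambda y\le2$. The busy-period equation \cite{Kleinrock1975} reads $y=1-\E[e^{-\psi S}]$. Since $(e^{-x}-1+x)/x^2$ is decreasing,
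\begin{align*}
y\le\psi-b\psi^2,\qquad b:=\tfrac14\E[e^{-2S}-1+2S]>0.
\end{align*}
Thus $b\psi^2\le\psi-y\le s$ and $y\le\psi\le\sqrt{s/b}$. Taking $s=1/t$ shows that $\Prob[Z_\lambda>t]\le2/\sqrt{bt}$ for all $t\ge1$ and $\lambda<1$. For $g(x)=(1+x)^{-2}$, it follows that $H_g=2\E[\log(1+Z_\lambda)]$ is bounded in $\lambda$. Let $\lambda\uparrow1$ in \eqref{eq:ach1} and compare with Thm.~\ref{thm:main}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to a term that vanishes with the number of users, the sum capacity of a shared FCFS queue in which both times and symbols carry information. Under \eqref{eq:service} and \eqref{eq:noise}, it depends on the service law only through two moments, and on the noise only through its limit at long queue-lengths. Scheduling, varying the load, and decoding interference gain only $o(1)$ over Poisson codebooks.

The result is asymptotic and does not give $C_K$ for a fixed $K$. It also does not cover feedback, receivers that are told the queue-length, noise thresholds that grow with $K$, or service times of infinite variance. We leave these cases open.

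\appendices
\section{Proof of Lem.~\ref{lem:cont}}\label{app:cont}
We have $h(S')=\log2+\E|S'|-\KL(P_{S'}\|P_0)$, where $P_0$ has density $e^{-|x|}/2$. If $\E|S'-S|\to0$, then $\E|S'|\to\E[S]$ and the laws converge weakly. Relative entropy is lower semicontinuous under weak convergence, so $\limsup h(S')\le h(S)$. Hence $\eta(r)\to0$.

Let $\Delta$ have i.i.d.\ Laplace coordinates with $\E|\Delta_i|=r$, independent of everything else. The density of $D+\Delta$ is $p(y)=(2r)^{-j}\E[e^{-\|y-D\|_1/r}]$, so $\log p$ is $(1/r)$-Lipschitz in $\|\cdot\|_1$. Thus
\begin{align*}
h(Z)\le h(Z+\Delta)\le-\E[\log p(Z+\Delta)]\le h(D+\Delta)+\frac1r\E\|Z-D\|_1.
\end{align*}
With $\Delta_0=0$, we also have
\begin{align*}
h(D+\Delta)-h(D)&=I(\Delta;D+\Delta)\stackrel{(a)}{\le}I(\Delta;D+\Delta|\Xi)=h(D+\Delta|\Xi)-jh(S)\\
&\stackrel{(b)}{\le}\sum_{i=1}^j\Big[h\big(D_i+\Delta_i-g_i(D_{i-1}+\Delta_{i-1},\Xi)\big)-h(S)\Big]\stackrel{(c)}{\le}j\eta(2r).
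\end{align*}
Here (a) uses the independence of $\Delta$ and $\Xi$; (b) uses the chain rule and then drops the conditioning; and (c) holds because the $i$th variable differs from $S_i$ by at most $|\Delta_i|+|\Delta_{i-1}|$.

\section{Proof of Thm.~\ref{thm:ach}}\label{app:ach}
Let $r=\lambda/K$, fix a small $\zeta>0$, and let every user send $j$ packets, where $j\to\infty$. Split each message into a timing part and a symbol part. Draw each timing codeword independently as the first $j$ points of a Poisson process of rate $r$. If the timing rate found below is not positive, use a single timing codeword.

Average over codebooks, and extend the transmitted timing codewords to infinite Poisson processes. The extended system is an initially empty $\M/\GI/1$ queue whose packets have i.i.d.\ owners. Under either discipline, the added packets cannot shorten any sojourn time. The law of large numbers over busy cycles now shows that, with probability tending to one, the sojourn times $z_1,\ldots,z_j$ of user $k$ satisfy
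\begin{align}
-\sum_i\log g(z_i)\le j(H_g+\zeta). \label{eq:typical}
\end{align}

Given its departure times $d$, the receiver accepts a codeword $a$ if $a_j\ge(1-\zeta)j/r$ and $a$ is the increasing rearrangement of $d-z$ for some $z\in[0,\infty)^j$ satisfying \eqref{eq:typical}. The transmitted codeword is accepted with probability tending to one.

The vectors satisfying \eqref{eq:typical} fill a volume of at most $e^{j(H_g+\zeta)}$, and sorting does not increase volume. On the accepted set, the codeword density $r^je^{-ra_j}$ is at most $(re^{-1+\zeta})^j$. So any other given codeword is accepted with probability at most
\begin{align*}
\exp\{-j[\log(e/r)-H_g-2\zeta]\}.
\end{align*}
By the union bound, timing reliably conveys $\log(eK/\lambda)-H_g-3\zeta$ nats per packet. Under FCFS, let $g$ be the exponential density with mean $\E[Z_\lambda]=\overline Q_\lambda/\lambda$. Then $\log(eK/\lambda)-H_g=\log(K/\overline Q_\lambda)$.

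Under FCFS, each user's symbols are received in order. Draw symbol codewords i.i.d.\ from an optimal input law for $\overline W_\lambda$, and let $P$ be the corresponding output law. Score a codeword $x$ by $\sum_i\log(\overline W_\lambda(y_i|x_i)/P(y_i))$. The $j$th dispatch time of every user is $j/r+o(j)$ in probability. Hence all but $o(j)$ packets precede the first added packet, and these find the same queue-length as in the extended system. Since $\pi_\lambda(q)>0$ for every $q$, the terms in the score of the transmitted codeword are bounded. That score is therefore $j\capa(\overline W_\lambda)+o(j)$ in probability. For any other codeword, the exponential of the score has mean one. Markov's inequality and the union bound show that threshold decoding conveys $\capa(\overline W_\lambda)-\zeta$ further nats per packet.

It remains to bound the duration. In the extended system, the mean workload just after any given arrival is at most its stationary value $\overline Q_\lambda/\lambda$. Hence the last real departure time $D_{\max}$ satisfies
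\begin{align*}
\E[(D_{\max}-j/r)^+]\le K(\sqrt j/r+\overline Q_\lambda/\lambda)=o(j).
\end{align*}
By Markov's inequality, there are deterministic codebooks with vanishing error probabilities and $T\le(1+o(1))j/r$. They send $Kj/T\ge\lambda-o(1)$ packets per unit time. Letting $\zeta\downarrow0$ completes the proof.

\section{Proof of Thm.~\ref{thm:entropy}}\label{app:entropy}
Choose $s_0$ so that $\tilde m:=\E[S^2\mathbf{1}_{\{S\le s_0\}}]\ge e^{-\zeta}m_2$, and put $z_u:=\E[S^2G_S(V_u)]/\tilde m$. By Lem.~\ref{lem:balance},
\begin{align}
\int_0^\nu z_u\,du\le2\Lambda/\tilde m. \label{eq:z}
\end{align}
For each $u$, some $s\in(0,s_0]$ has $G_s(V_u)\le z_u$. For this $s$ and every $\zeta'>0$, Lem.~\ref{lem:hazard} gives
\begin{align}
h(V_u-sU)\ge1-\log z_u-s_0z_u,\qquad \Prob[V_u\le\theta]\le\zeta'+\frac{(\theta+s_0)z_u}{\zeta'}. \label{eq:two}
\end{align}
Integrating the second bound with $\zeta'=\zeta$ proves \eqref{eq:small}.

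To prove \eqref{eq:ent}, we must replace the smoothing variable $-sU$ by $S$. Let $\Sigma_j$ be a sum of $j$ independent service times, let $\sigma^2=m_2-1>0$, and put
\begin{align*}
\gamma_j:=\tfrac12\log\big(2\pi e(j\sigma^2+s_0^2)\big)-h(\Sigma_j).
\end{align*}
The Gaussian bound on entropy gives $I(U;\Sigma_j-sU)\le\gamma_j$ for all $s\le s_0$. Barron's theorem \cite{Barron1986} states that $h(\Sigma_j)-\frac12\log(2\pi ej\sigma^2)\to0$ for i.i.d.\ summands of finite variance and finite entropy. Hence $\gamma_j\to0$, and $\Gamma:=1+\sup_j\gamma_j$ is finite. Choose $d>0$ so that $\E[\gamma_{1+J}]\le\zeta$ when $J$ is Poisson with mean $d$.

For $u>d$, let $E_u:=\{V_{u-d}>t(u)-t(u-d)\}$. For $u\le d$, let $E_u:=\emptyset$. On $E_u$ the server does not idle between stages $u-d$ and $u$. So $V_u$ is the sum of $V_{u-d}$, a constant, and the service times of the $J$ points in $(u-d,u)$.

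Let $\Theta$ record whether $E_u$ occurs, together with $(V_{u-d},J)$ if it does and $V_u$ if it does not. Given $\Theta$, the variable $V_u+S$ is a translate of $\Sigma_{1+J}$ on $E_u$ and of $\Sigma_1$ otherwise. Since $\Theta$ is independent of $U$,
\begin{align*}
h(V_u-sU)-h(V_u+S)&\le h(V_u+S-sU)-h(V_u+S)=I(U;V_u+S-sU)\\
&\le I(U;V_u+S-sU|\Theta)\le\zeta+\Gamma\,\Prob[E_u^c].
\end{align*}

For $u>d$ and $\theta>0$,
\begin{align*}
\Prob[E_u^c]\le\frac{t(u)-t(u-d)}\theta+\Prob[V_{u-d}\le\theta],
\end{align*}
and the integral of $t(u)-t(u-d)$ over $d<u\le\nu$ is at most $d\tau$. Take $\zeta'=\zeta/\Gamma$ and $\theta=d/\zeta'$. Combining these bounds with \eqref{eq:two},
\begin{align*}
\int_0^\nu h(V_u+S)\,du\ge\int_0^\nu(1-\log z_u-B_1z_u)\,du-2\zeta\nu-\zeta\tau-\Gamma d,
\end{align*}
where $B_1:=s_0+\Gamma(\theta+s_0)/\zeta'$.

Finally, put $b:=\tilde m/(2\alpha)-B_1$. For all small enough $\alpha$, we have $b\ge e^{-2\zeta}m_2/(2\alpha)$. The inequality $-\log z\ge1+\log b-bz$ then gives
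\begin{align*}
1-\log z_u-B_1z_u\ge2+\log\frac{m_2}{2\alpha}-2\zeta-\frac{\tilde mz_u}{2\alpha}.
\end{align*}
Integrating and using \eqref{eq:z} proves \eqref{eq:ent} with $4\zeta$ in place of $\zeta$, which suffices.

\section{Proof of Lem.~\ref{lem:round}}\label{app:round}
The packets of a cell occupy the same block of service positions in both systems. Rounding advances the $j$th arrival time by between $0$ and $\delta$. By the FCFS recursion, the same is true of the $j$th departure time. This proves the claim about the last departure.

The position of a packet changes by at most the number of other users' packets in its cell. This number is zero if the cell is a single pair. Otherwise, its conditional mean given $A_k$ is at most $\delta$, because users are independent. In the rounded system, successive departures within a block are separated by one service time, and service times are independent of dispatch times. Hence $\E[|D_{k,i}-\hat D_{k,i}|\mid A_k]\le2\delta$.

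The law of $\hat D_k$ given $A_k$ depends only on $\hat A_k$. Apply Lem.~\ref{lem:cont} with $r=\sqrt\delta$, once given $\hat A_k$ and once given $A_k$:
\begin{align*}
h(D_k|\hat A_k)-\xi n_k\le h(\hat D_k|\hat A_k)=h(\hat D_k|A_k)\le h(D_k|A_k)+\xi n_k.
\end{align*}
This contains the first entropy inequality. The second follows from
\begin{align*}
I(A_k;D_k)=I(\hat A_k;D_k)+h(D_k|\hat A_k)-h(D_k|A_k)\le H(\hat A_k)+2\xi n_k.
\end{align*}

\section{Proof of Lem.~\ref{lem:noise}}\label{app:noise}
Until the last paragraph we work in the rounded system. We may regard its service times as attached to packets, since this does not change its law.

\emph{Conditioning.} Let $\mathcal{G}_w$ reveal the owners, cells, and service times of all packets in windows before $w$, and of all packets in $w$ that are not fresh. The event $\{w\le N\}$ is determined by $\mathcal{G}_w$, because $n$ is fixed. The dispatch information revealed about user $k$ is a function of $\hat A_k$. So users remain independent given $\mathcal{G}_w$, and the unrevealed service times remain i.i.d.

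For a pair $x$ consisting of a cell of $w$ and a user $k$, let $\beta_x$ be the conditional probability, given $\mathcal{G}_w$, that user $k$ has a fresh packet in that cell. Let $\bar\beta_k$ be the sum of these probabilities over the cells of $w$. It vanishes unless $p_{k,w}\le\kappa$ and user $k$ has no revealed packet in $w$. In that case,
\begin{align*}
\bar\beta_k=\frac{p'}{p'+1-p_{k,w}}\le p_{k,w}\le\kappa,
\end{align*}
where $p'\le p_{k,w}$ is the probability, given the user's past, of exactly one packet in $w$.

Put $\nu_w:=\sum_k\bar\beta_k$, which is zero for $w>N$. Its summands lie in $[0,1]$ and are independent, since $\bar\beta_k$ is a function of $\hat A_k$. A cell holds on average at most one fresh packet, so $\E[\nu_w]\le L$. Therefore
\begin{align}
\E\sum_w\nu_w=f,\qquad \E\sum_w\nu_w^2\le\sum_w\left((\E\nu_w)^2+\E\nu_w\right)\le(L+1)f. \label{eq:moments}
\end{align}

Given $\mathcal{G}_w$, let $V_x'$ be the workload that a fresh packet at $x$ would find. Its randomness comes only from the fresh packets of the other users. Further conditioning on $\hat A_k$ therefore does not change its law.

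Now expand $h(\hat D_k|\hat A_k)$ by the chain rule, for each value of $\hat A_k$. Every term is at least $h(S)$. For a fresh packet in window $w$, all earlier departures of its user are determined by $\mathcal{G}_w$, and we lower the term by conditioning on $\mathcal{G}_w$. This yields
\begin{align}
\sum_kh(\hat D_k|\hat A_k)\ge(n-f)h(S)+\E\sum_w\sum_x\beta_x\,h(V_x'+S). \label{eq:chain}
\end{align}
Here and below, entropies and probabilities inside a sum over $w$ are computed for the given realization of $\mathcal{G}_w$.

\emph{Coupling.} Given $\mathcal{G}_w$ with $w\le N$, form a Poisson schedule on window $w$. Its initial workload is the one left by earlier windows. The revealed packets in $w$ supply deterministic work, and each pair $x$ supplies a batch of mean $\beta_x$. Let $V_u$ and $\Lambda_w$ refer to this schedule.

Bernoulli and Poisson variables of mean $\beta$ can be coupled with mean absolute difference $2(e^{-\beta}-1+\beta)\le\beta^2$. Couple each user's fresh packets and Poisson packets in this way. When both are present, give the fresh packet the same cell and service time as one of the Poisson packets. The expected total service time of unmatched packets is at most $\sum_k\bar\beta_k^2\le\kappa\nu_w$.

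Adding or removing a packet changes workloads and idle time by at most its service time. So the expected idle times of the schedule and the rounded system in window $w$ differ by at most $\kappa\nu_w$. After also removing the Poisson packets of the user named in $x$, we obtain
\begin{align}
\E\left[|V_u-V_x'|\mid\mathcal{G}_w\right]\le\kappa(1+\nu_w)\quad\text{for $u$ in the subinterval of $x$}. \label{eq:couple}
\end{align}
By \eqref{eq:moments}, the expected total of the right side over all $u$ and $w$ is at most $\kappa(L+2)n$.

By Lem.~\ref{lem:round}, the rounded system has expected idle time at most $\epsilon n+\delta L$ in the windows $w\le N$. The Cauchy--Schwarz inequality and \eqref{eq:windows} now give
\begin{align}
\E\sum_{w\le N}\Lambda_w\le\epsilon n+\delta L+\kappa n+\sqrt{m_2n\E[N]}=\epsilon n+O(n\ell^{-3/2}). \label{eq:Lambda}
\end{align}

\emph{Entropy.} The variable $V_x'+S$ is a departure vector of length one. By Lem.~\ref{lem:cont} with $r=\delta$ and \eqref{eq:couple}, the last term of \eqref{eq:chain} is at least
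\begin{align*}
\E\sum_{w\le N}\int_0^{\nu_w}h(V_u+S)\,du-n\eta(2\delta)-\frac{\kappa(L+2)n}{\delta}.
\end{align*}
Both subtracted terms are $o(n)$. Fix $\zeta>0$, and apply \eqref{eq:ent} with $\alpha=1/\ell$ in each window. By \eqref{eq:windows} and \eqref{eq:Lambda},
\begin{align*}
\sum_kh(\hat D_k|\hat A_k)\ge(n-f)h(S)+f\left(2+\log\frac{m_2\ell}2\right)-\epsilon\ell n-\zeta\,O(n)-o(n),
\end{align*}
where the constant in $O(n)$ does not depend on $\zeta$. Lem.~\ref{lem:fresh} gives $(n-f)\log\ell=o(n)$, so $f$ may be replaced by $n$. Since $\zeta$ is arbitrary, Lem.~\ref{lem:round} yields \eqref{eq:noiseent}.

\emph{Short queues.} Fix $\theta>0$. By \eqref{eq:couple} and Markov's inequality, the expected number of packets that wait at most $\theta+2$ in the rounded system is at most
\begin{align*}
(n-f)+\kappa(L+2)n+\E\sum_{w\le N}\int_0^{\nu_w}\Prob[V_u\le\theta+3]\,du.
\end{align*}
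This is $o(n)$ by Lem.~\ref{lem:fresh}, \eqref{eq:small}, and \eqref{eq:Lambda}.

Return to the coupling of Lem.~\ref{lem:round}. Dispatch times move by at most $\delta\le1$, and the expected number of packets whose departure moves by more than $1$ is at most $2\delta n$. So the expected number of packets with sojourn time at most $\theta$ in the original system is $o(n)$. If a packet finds at most $q$ others, its sojourn time is at most the sum of the service times in its own position and the $q$ preceding positions. By Markov's inequality,
\begin{align*}
\sum_{k,i}\Prob[Q_{k,i}\le q]\le o(n)+\frac{n(q+1)}\theta.
\end{align*}
Since $\theta$ is arbitrary, \eqref{eq:longq} follows.

\end{document}
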